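# Nonconvex Risk-Based Linear Regression with Gaussian Features: An Algorithm and Matching Low-Degree and Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression under the truncated conditional value at risk discards all but the smallest $\alpha$-fraction of the absolute residuals and adds a penalty $\lambda\|x\|_1$. We ask when this nonconvex problem can be approximated globally. The $n$ feature vectors in $\mathbb R^d$ are independent centered Gaussians with an unknown, well-conditioned covariance, and the responses are arbitrary. The answer depends on constants $1=\alpha_0>\alpha_1>\alpha_2\ge\cdots$ defined by a one-dimensional moment problem. They satisfy $\alpha_1\approx0.761$, $\alpha_{12}<1/2$ and $\alpha_m\sim\sqrt{\pi/m}$. For fixed $\alpha>\alpha_m$ and $C\sqrt{\log(ed)}\,n^{-1/(2m)}\le\lambda\le1$, we give a polynomial-time algorithm that, with probability $0.99$ over the features, finds a constant-factor approximation for every response vector. If also $\alpha>1/2$, it recovers an $s$-sparse vector from $O((s\log(ed))^m)$ observations when an adversary corrupts a fraction $1-\alpha$ of the responses. For $m\ge2$ and $\alpha<\alpha_{m-1}$, we prove lower bounds with the same exponents against low-degree tests and statistical query algorithms. They require $d$ to be polynomially larger than $n$ for approximation, and $d\ge s^2$ for recovery. In these two models of computation, the known 23.9% limit of convex $\ell_1$ regression cannot be passed with a number of observations nearly linear in $s$.

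**Keywords:** risk measures • (conditional) value-at-risk • sparsity • nonconvexity • outliers • computational thresholds

## 1. Introduction

Discarding the largest losses is a classical way to protect a regression from outliers (Rousseeuw 1984). Let $A\in\mathbb R^{n\times d}$ have rows $A_i$, and let $b\in\mathbb R^n$ hold the responses. For $r\in\mathbb R^n$ and $\alpha\in(0,1]$, write $q_\alpha(r)$ for the $\lceil\alpha n\rceil$th smallest of $|r_1|,\dots,|r_n|$. Wu et al. (2023) study sparse regression under the value at risk (VaR),

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad V_\alpha(x):=q_\alpha(b-Ax)+\lambda\|x\|_1,\tag{1}$$

and under the truncated conditional value at risk (CVaR),

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F_{\beta,\alpha}(x):=\frac1{\alpha-\beta}\int_\beta^\alpha q_u(b-Ax)\,du+\lambda\|x\|_1,\qquad 0\le\beta<\alpha\le1.\tag{2}$$

Problem (2) is their problem (7) with the absolute loss, $k_1=(1-\beta)n$ and $k_2=(1-\alpha)n$. It is convex when $\alpha=1$, and they solve it with millions of features. When $\alpha<1$, the guarantee for their majorization–minimization (MM) algorithm is that its cluster points are critical. It remains to understand when the nonconvex models can be solved in terms of objective value with $d\gg n$.

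For worst-case features, exact trimmed regression is NP-hard (Bernholt 2006), and global solvers use branch and bound (Bertsimas and Mazumder 2014, Meng et al. 2026). For Gaussian features, efficient methods are known when outliers are few. Bhatia et al. (2015) analyze iterative trimming for a small fraction of corrupted responses. Dwork et al. (2007) show that least absolute deviations corrects any adversarial fraction below $0.239\ldots$, and no more. Karmalkar and Price (2019) reach the same fraction for $s$-sparse vectors with $O(s\log(d/s))$ observations. Exact sparse VaR regression tolerates every fraction below $1/2$ with about as many observations. To our knowledge, it has been open whether an efficient method can share this advantage.

The barriers of order $s^2$ that we know of concern corrupted features, or an even mixture of two regressions, in which half of the responses are wrong (Brennan and Bresler 2020, Arpino and Venkataramanan 2023). Diakonikolas et al. (2026) establish computational barriers for the estimation rate under contaminated responses. List-decodable regression allows a majority of outliers but assumes that the clean observations form a random sample (Karmalkar et al. 2019, Raghavendra and Yau 2020, Diakonikolas et al. 2021). Here the clean set may be selected after seeing $A$, as it must be when $b$ is arbitrary.

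Our first contribution is a sequence of thresholds $\alpha_m$ and an algorithm for each of them. Suppose that the features are Gaussian with a well-conditioned covariance and that $\alpha>\alpha_m$. The algorithm approximates (2) within a constant factor for every $b$ once $\lambda$ is at least of order $n^{-1/(2m)}$, up to a logarithm. For $\alpha>1/2$, it recovers sparse vectors from about $s^m$ observations. Its search directions come from CVaR subgradients and their analogues of order up to $m$.

Our second contribution is a converse for $m\ge2$, $\alpha<\alpha_{m-1}$ and large $d$. It shows that both exponents are optimal for low-degree tests and statistical query algorithms. In these models, the exponent of $s$ is therefore a step function of the trimmed fraction. It jumps from one to two at exactly the constant of Dwork et al. (2007), and it is at most twelve up to 50% trimming. We also show that beyond the first jump the MM algorithm can remain at a point whose value is an arbitrarily large multiple of the optimum.

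Several ingredients are borrowed. Conditional moments of the features given the response go back to Li (1991). The order of the first informative moment is the generative exponent of Damian et al. (2024), whose sparse version is treated by Chen et al. (2025). Those works fix a single-index distribution. We identify the largest exponent that an adversary can create with a given budget, and we attain it for all response vectors. Extracting a few directions from moment tensors and iterating follows the approach of Diakonikolas et al. (2025). The lower bounds use the hidden-direction method of Diakonikolas et al. (2017).

The results are theoretical. One constant in the algorithm comes from a compactness argument, and each step costs order $nd^m$. The lower bounds are unconditional within the two stated models, but they are not reductions that apply to every polynomial-time algorithm.

Section 2 fixes notation. Section 3 introduces the thresholds, Section 4 presents the algorithm, and Section 5 gives the lower bounds. Their proofs are in Appendices A, B and C, respectively.

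## 2. Preliminaries

For vectors and tensors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the entrywise Euclidean, $\ell_1$ and maximum norms. The map $\Pi_s$ keeps $s$ entries of largest magnitude and sets the rest to zero. The set $I_l(r)$ indexes the $l$ largest signed entries of $r$, with ties broken by index. We write $\gamma$ and $\varphi$ for the standard Gaussian law and density. The standard concentration, symmetrization and contraction inequalities that we use are in Boucheron et al. (2013).

**Assumption 1.** The rows of $A$ are independent $N(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq I$. The algorithm knows $\kappa$ but not $\Sigma$.

Put $|v|_\Sigma:=(v^\top\Sigma v)^{1/2}$ and $\widehat\Sigma:=A^\top A/n$. Markov's inequality and the $\ell_1$-nonexpansiveness of sorting give, for $0<\alpha'<\alpha$,

$$q_{\alpha'}(r+e)\le q_\alpha(r)+\frac{\|e\|_1}{(\alpha-\alpha')n},\qquad \int_0^1|q_u(r+e)-q_u(r)|\,du\le\frac{\|e\|_1}n.\tag{3}$$

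Because $q_u$ is nondecreasing in $u$, for $\beta<\alpha'<\alpha$ we have

$$\frac{\alpha-\alpha'}{\alpha-\beta}V_{\alpha'}\le F_{\beta,\alpha}\le V_\alpha,\qquad\text{and}\qquad V_\beta\le F_{\beta,\alpha}\ \text{ if }\beta>0.\tag{4}$$

Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal under $\gamma$. The symmetric tensor $H_j(a;\Sigma)$ is defined by

$$\langle H_j(a;\Sigma),v^{\otimes j}\rangle=|v|_\Sigma^{\,j}\;h_j\big(\langle a,v\rangle/|v|_\Sigma\big).\tag{5}$$

For example, $H_1=a$ and $H_2=(aa^\top-\Sigma)/\sqrt2$. Each entry is a polynomial of degree at most $j$ in the coordinates of $a$ and the entries of $\Sigma$ that carry its indices. Its coefficients are bounded in terms of $j$. In particular, the definition extends to singular $\Sigma$. If $a\sim N(0,\Sigma)$ and $\Sigma\preceq I$, orthogonality gives

$$\mathbb E\langle P,H_j(a;\Sigma)\rangle^2\le\|P\|^2\quad\text{for every tensor }P\text{ of order }j.\tag{6}$$

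## 3. Thresholds for the Trimming Level

In the following definition, $Z$ plays the role of a true response and $Y$ that of the reported one.

**Definition 1.** A pair $(Z,Y)$ of real random variables is *$m$-balanced* if $Z\sim\gamma$ and $\mathbb E[Z^j\mid Y]=\mathbb EZ^j$ for $1\le j\le m$. Set

$$\alpha_m:=\sup\{\mathbb P(Y=Z):(Z,Y)\text{ is }m\text{-balanced}\}.$$

Thus $1-\alpha_m$ is the fraction of responses that must be changed to make the first $m$ conditional moments uninformative. Clearly $\alpha_0=1$, and the sequence is nonincreasing.

**Theorem 1.** *(a) $\alpha_1=\mathbb P(|Z|\le\sqrt{2\log2})\approx0.761$, and $\alpha_2<\alpha_1$. (b) $\alpha_{12}<1/2$. (c) $\alpha_m=(1+o(1))\sqrt{\pi/m}$ as $m\to\infty$.*

Every $\alpha\in(0,1)$ other than a threshold therefore lies in exactly one interval $(\alpha_m,\alpha_{m-1})$, and $m\sim\pi/\alpha^2$ as $\alpha\to0$. We have no closed form for $\alpha_m$ when $m\ge2$.

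## 4. An Algorithm for the Nonconvex Models

Fix $m\ge1$, $\alpha\in(\alpha_m,1]$ and $\kappa\ge1$. Constants in this section may depend on these quantities, and on $\beta$ in Theorem 3. They do not depend on $n,d,s,\lambda$ or $b$.

### 4.1. A Higher-Order CVaR Step

The vector $-\sum_{i\in I_l(b-Ax)}A_i$ is a subgradient of the sum of the $l$ largest residuals. We replace $A_i$ by the Hermite tensors of order at most $m$. The next lemma guarantees that one of the resulting sums detects the current error. Put $B:=(2\sqrt{2m}+2)^{2m}$.

**Lemma 1.** *There exist $\delta\in(0,1)$ and an integer $Q$ with the following property. Suppose that $z,r\in\mathbb R^n$ satisfy*

$$\sup_y\Big|\frac{\#\{i:z_i\le y\}}n-\mathbb P(Z\le y)\Big|\le\delta,\qquad\frac1n\sum_iz_i^{2m}\le B,\tag{7}$$

*and $q_\alpha(r-z)\le\delta$. Then $|n^{-1}\sum_{i\in I_l(r)}h_j(z_i)|\ge\delta$ for some $1\le j\le m$ and some positive multiple $l\le n$ of $\lceil n/Q\rceil$.*

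The lemma remains true if $\delta$ is decreased. We take $\delta\le\alpha^2/40$, and also $\delta\le(\alpha-\frac12)/4$ if $\alpha>\frac12$. Given a sparsity level $s\ge1$, set

$$\theta:=\frac{\delta\kappa^{-m/2}}{16},\qquad s':=s+\Big\lceil\frac{16s}{\theta^4}\Big\rceil,\qquad S:=\Big\lceil\frac{128\kappa s'}{\delta^2}\Big\rceil.$$

Both $s'$ and $S$ are $O(s)$.

**Algorithm 1** (A Higher-Order CVaR Step)

**Initialization:** Given $x\in\mathbb R^d$ and $R>0$, set $r=b-Ax$ and $\mathcal N(x,R)=\{x\}$. Execute the following steps for every $1\le j\le m$ and every positive multiple $l\le n$ of $\lceil n/Q\rceil$.

- **Step 1.** Compute $\widehat G=n^{-1}\sum_{i\in I_l(r)}H_j(A_i;\widehat\Sigma)$.
- **Step 2.** Arrange $\Pi_{S^m}(\widehat G)$ as a $d\times d^{j-1}$ matrix $M$, and compute a singular value decomposition.
- **Step 3.** For every left singular vector $u$ with singular value at least $4\theta$, add both points $\Pi_{s'}(x\pm\theta Ru)$ to $\mathcal N(x,R)$.

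The analysis uses one event, which involves $A$ alone. This is why the guarantees hold for all responses at once.

**Lemma 2.** *Suppose that Assumption 1 holds and $n\ge C(s\log(ed))^m$ for a large enough constant $C$. With probability at least $0.99$, the following hold for all $1\le j\le m$.*

*(i) For every $S$-sparse $v$ with $|v|_\Sigma=1$, the vector $z=Av$ satisfies (7).*

*(ii) $n^{-1}\sum_i|\langle P,H_j(A_i;\Sigma)\rangle|\le2\|P\|$ for every $P$ with at most $S^m$ nonzero entries.*

*(iii) $n^{-1}\sum_i|H_j(A_i;\widehat\Sigma)_e-H_j(A_i;\Sigma)_e|\le S^{-m/2}$ for every entry $e$.*

**Proposition 1.** *On the event of Lemma 2, the set $\mathcal N(x,R)$ always has at most $1+2mQ\theta^{-2}$ elements. Suppose further that $x^*$ is $s$-sparse, $x$ is $s'$-sparse, $\|x-x^*\|\le R$ and $q_\alpha(b-Ax^*)\le\theta R$. Then some $x'\in\mathcal N(x,R)$ satisfies $\|x'-x^*\|\le(1-\theta^2/4)R$.*

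One call takes $O(nd^m)$ arithmetic operations, one sort of the residuals, and $O(1)$ singular value decompositions. Each matrix $M$ has at most $S^m\le n$ nonzero entries.

### 4.2. Keeping a Short List of Candidates

Proposition 1 does not identify the good candidate. A VaR test keeps the number of candidates bounded without losing it. Let $N$ be the least integer such that $\eta:=(1-\theta^2/4)^N\le\theta\alpha/(3B)$.

**Algorithm 2** (Expansion and Pruning)

**Initialization:** Given $R_0>0$ and an integer $T\ge0$, set $\mathcal L_0=\{0\}$. For $t=0,\dots,T-1$, put $R=2^{-t}R_0$ and execute the following steps.

- **Step 1 (expansion).** Start from $\mathcal C=\mathcal L_t$. For $i=0,\dots,N-1$, replace $\mathcal C$ by $\bigcup_{x\in\mathcal C}\mathcal N(x,(1-\theta^2/4)^iR)$.
- **Step 2 (VaR test).** Delete every $x\in\mathcal C$ with $q_{\alpha/2}(b-Ax)>\theta R$.
- **Step 3 (pruning).** Let $\mathcal L_{t+1}$ be a maximal subset of $\mathcal C$ with pairwise distances at least $R/4$.

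**Output:** $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_T$.

**Theorem 2.** *Suppose that Assumption 1 holds, $\alpha>\alpha_m$ and $n\ge C(s\log(ed))^m$. With probability at least $0.99$ over $A$, the following hold simultaneously for all $b$, $R_0$, $T$ and all $s$-sparse $x^*$ with $\|x^*\|\le R_0$.*

*(a) Algorithm 2 makes $O(T)$ calls to Algorithm 1, and some $x\in\mathcal L$ satisfies*

$$\|x-x^*\|\le C\max\{q_\alpha(b-Ax^*),\,2^{-T}R_0\}.\tag{8}$$

*(b) If $\alpha>1/2$, every minimizer of $q_{1/2}(b-Ax)$ over $\mathcal L$ satisfies (8).*

In particular, if $\alpha>1/2$ and at least $\alpha n$ responses are exact, the estimate converges linearly to $x^*$, whatever the other responses are. By Theorem 1(b), the choice $m=12$ covers every corrupted fraction below $1/2$.

The proof of part (b) also shows that exact minimization of $q_{1/2}(b-Ax)$ over all $s$-sparse vectors needs only $n\ge Cs\log(ed)$. Hence the larger sample sizes for $m\ge2$ have a computational cause.

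### 4.3. Approximating the Global Minimum

The next result concerns (2) itself and assumes no model for $b$.

**Theorem 3.** *Suppose that Assumption 1 holds, $0\le\beta<\alpha\le1$, $\alpha>\alpha_m$ and*

$$C\sqrt{\log(ed)}\;n^{-1/(2m)}\le\lambda\le1.$$

*There is an algorithm with the following property. With probability at least $0.99$ over $A$, for every $b\in\mathbb R^n$ it makes $O(\log n)$ calls to Algorithm 1 and returns $\hat x$ with*

$$F_{\beta,\alpha}(\hat x)\le C\min_xF_{\beta,\alpha}(x).$$

*If $\beta>0$, the same point satisfies $V_\beta(\hat x)\le C\min_xV_\alpha(x)$.*

For the VaR model (1), the last inequality is a constant-factor guarantee with an arbitrarily small, fixed relaxation of the level.

## 5. Lower Bounds

### 5.1. Low-Degree Tests and Statistical Queries

Fix $m\ge2$ and $0<\alpha<\alpha_{m-1}$. Choose an $(m-1)$-balanced pair $(Z,Y)$ with $\mathbb P(Y=Z)>\alpha$. Appendix C shows that $Y$ can be taken bounded and without atoms.

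For a unit vector $v$ and $\sigma>0$, define a law $P_v$ of one observation as follows. Draw $A_i\sim N(0,I)$. Draw $Y_i$ from the conditional law of $Y$ given $Z=A_iv$. Report $b_i=Y_i+\sigma g_i$, where $g_i$ is an independent standard Gaussian. Under the null law $P_0$, the features and the response have these same marginals but are independent.

Let $1\le s\le\sqrt d$, and draw $v$ uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. We write $\mathbb E_1$ for expectation over $v$ and a sample from $P_v$, and $\mathbb E_0$ for expectation under the null. In both cases $A$ has independent standard Gaussian entries.

**Theorem 4.** *Fix also $\alpha'\in(0,1]$. There are constants $C,c>0$, depending only on $m,\alpha,\alpha'$, such that the following hold.*

*(a) With probability at least $1-e^{-cn}$, a sample of size $n$ from $P_v$ satisfies $q_\alpha(b-Av)\le C\sigma$. With the same probability, a sample from $P_0$ satisfies*

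$$\min_xV_{\alpha'}(x)\ge c\min\big\{1,\ \lambda\sqrt{n/\log(ed)}\big\}.$$

*(b) Let $f(A,b)$ be square integrable under the null and a polynomial of degree at most $D$ in $A$, with coefficients that are arbitrary measurable functions of $b$. If $4Dn^{1/m}\le s$, then*

$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{4Dn^{1/m}}s\operatorname{Var}_0f.$$

*(c) Let $\psi\in L^2(P_0)$ be a function of one observation, and let $t\ge m$ be an integer. For all but a fraction $2e^{-t}$ of the vectors $v$,*

$$(\mathbb E_{P_v}\psi-\mathbb E_{P_0}\psi)^2\le\frac C\sigma\Big(\frac ts\Big)^m\operatorname{Var}_{P_0}\psi.$$

Part (b) is the usual criterion for the failure of low-degree tests (Kunisky et al. 2022). Part (c) concerns statistical query algorithms (Feldman et al. 2017). Such an algorithm adaptively requests expectations of functions with values in $[-1,1]$, and each answer may be wrong by a tolerance $\tau$. Tolerance $\tau$ corresponds to about $\tau^{-2}$ observations.

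Suppose that $\tau^2\ge(C/\sigma)(t/s)^m$ and that at most $e^t/20$ queries are made. By a union bound, the null answers are valid for at least 90% of the vectors $v$. An output computed from those answers is independent of $v$. It lies within distance $1/2$ of $v$ with probability at most $\sqrt{2/s}$ (Appendix C). For any fixed small $\sigma$, recovery with $d^{O(1)}$ queries thus needs the equivalent of $\Omega((s/\log d)^m)$ observations. This matches Theorem 2 up to logarithms when $\alpha_m<\alpha<\alpha_{m-1}$.

The same construction matches the exponent in Theorem 3.

**Corollary 1.** *Fix $m\ge2$, $0\le\beta<\alpha<\alpha_{m-1}$, $\varepsilon>0$ and $\Gamma>1$. Let $n\to\infty$ with*

$$s=\lceil n^{1/m+\varepsilon}\rceil,\qquad d\ge s^2,\qquad\sqrt{\log(ed)/n}\le\lambda\le n^{-1/(2m)-\varepsilon}.$$

*There are constants $c,\sigma>0$ such that, with probability tending to one, the optimal value of (2) is at least $c$ under $P_0$ and less than $c/\Gamma$ under $P_v$. A $\Gamma$-approximation therefore distinguishes the two laws. However, every $f$ as in Theorem 4(b) with degree $o(n^\varepsilon)$ has $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$. Distinguishing the laws with tolerance $n^{-1/2}$ requires $\exp(\Omega(n^\varepsilon))$ statistical queries.*

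### 5.2. Consequences for the MM Algorithm

The loss in (2) is a difference of two convex functions, corresponding to $\int_\beta^1$ and $\int_\alpha^1$. The MM algorithm linearizes the second one and adds proximal terms. Wu et al. (2023) start it either at the origin or from the convex problem in which the second function is dropped.

**Proposition 2.** *Let $0\le\beta<\alpha<\alpha_1$, and sample from the law $P_v$ constructed with $m=2$. Suppose that $\lambda\ge C\sqrt{\log(ed)/n}$, where $C$ depends only on $\alpha-\beta$. With probability at least $0.99$, the origin is both a strict local minimizer of (2) and the unique solution of that convex problem. With exact subproblem solutions, the MM algorithm then stays at the origin under either initialization.*

The law of $b$ is the same under $P_v$ and $P_0$. Hence (4) and Theorem 4(a) give $F_{\beta,\alpha}(0)\ge c$ and $F_{\beta,\alpha}(v)\le C\sigma+\lambda\sqrt s$ with high probability. The ratio is arbitrarily large when $\sigma$ and $\lambda\sqrt s$ are small. This happens even at sample sizes for which Theorem 3 applies.

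## Appendix A. Proof of Theorem 1

**Part (a).** Let $(Z,Y)$ be $m$-balanced and put $E=\{Y=Z\}$. Let $p$ be a polynomial of degree at most $m$ with $\mathbb Ep(Z)=0$. Then $\mathbb E[p(Z)\operatorname{sign}p(Y)]=0$, and so

$$\mathbb E\big[|p(Z)|1_E\big]\le\tfrac12\mathbb E|p(Z)|.\tag{9}$$

Put $t_0=\sqrt{2\log2}$ and $E_0=\{|Z|\le t_0\}$. Since $\varphi(t_0)=\varphi(0)/2$, we have $\mathbb E[|Z|1_{E_0}]=\frac12\mathbb E|Z|$. Taking $p(z)=z$ in (9) gives

$$0\le\mathbb E\big[(|Z|-t_0)(1_E-1_{E_0})\big]\le t_0\big(\mathbb P(E_0)-\mathbb P(E)\big).\tag{10}$$

Thus $\alpha_1\le\mathbb P(E_0)$.

For equality, set $Y=Z$ on $E_0$ and $Y=-\operatorname{sign}(Z)U$ elsewhere. Here $U$ is independent of $Z$ and has density $y\varphi(y)/\varphi(t_0)$ on $[0,t_0]$. Because $\mathbb E[Z1_{\{Z<-t_0\}}]=-\varphi(t_0)$, the signed measure $\mathbb E[Z1_{\{Y\in dy\}}]$ has density $y\varphi(y)-y\varphi(y)=0$ on $(0,t_0)$. The same holds on $(-t_0,0)$, so the pair is 1-balanced.

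Now suppose that a sequence of 2-balanced pairs has $\mathbb P(E)\to\alpha_1$. The integrand in (10) equals $\big||Z|-t_0\big|1_{E\triangle E_0}$, so $\mathbb P(E\triangle E_0)\to0$. As $t_0>1$,

$$\mathbb E\big[|Z^2-1|1_E\big]\to\mathbb E\big[|Z^2-1|1_{E_0}\big]>\mathbb E\big[|Z^2-1|1_{\{|Z|\le1\}}\big]=\tfrac12\mathbb E|Z^2-1|.$$

This contradicts (9). Hence $\alpha_2<\alpha_1$.

**Part (b) and the upper bound in (c).** Let $k\ge2$ be even with $2k\le m$. Define

$$K(y)=\sum_{j=0}^kh_j(y)^2,\qquad p_y(z)=\frac1{K(y)}\sum_{j=0}^kh_j(y)h_j(z).$$

Then $p_y(y)=1$ and $\mathbb Ep_y(Z)^2=1/K(y)$. Every $m$-balanced pair therefore satisfies the Christoffel bound

$$\mathbb P(Z=Y\mid Y)\le\mathbb E[p_Y(Z)^2\mid Y]=1/K(Y).$$

To bound $K$ from below, let $u=h_{k+1}$. The Christoffel–Darboux formula and the Hermite equation (Szegő 1975) read $K=(u')^2-uu''$ and $u''=yu'-(k+1)u$. They imply

$$K=\Big(u'-\frac{yu}2\Big)^2+\Big(k+1-\frac{y^2}4\Big)u^2,\qquad\Big(K+\frac{u^2}2\Big)'=yK.$$

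Since $u(0)=0$, the second identity gives $K+u^2/2\ge K_0$ everywhere, where

$$K_0:=K(0)=(k+1)2^{-k}\binom k{k/2}\le k+1.$$

If $y^2\le K_0$, the first identity gives $u^2\le4K/(4k+4-K_0)$. If $y^2>K_0$, then $K(y)\ge1+y^2>K_0$. The two cases together yield

$$\alpha_m\le\frac1{K_0}\Big(1+\frac2{4k+4-K_0}\Big).$$

For $k=6$, we have $K_0=35/16$, and the bound is below $0.493$. For the largest admissible $k$, Stirling's formula gives $K_0\sim\sqrt{m/\pi}$.

**The lower bound in (c).** Gaussians restricted to a fine lattice nearly match Gaussian moments, a fact widely used in statistical query lower bounds. We correct them so that both the moments and the marginal law are exact. Set $a=\sqrt{2m}$, $\Omega=a+1$ and $\Delta=2\pi/\Omega$.

For a complex polynomial $p$ of degree at most $m$, write $\mathbb E[p(Z)e^{-i\omega Z}]=\tilde p(\omega)e^{-\omega^2/2}$. The polynomial $\tilde p$ has degree at most $m$, and $|\tilde p(\omega)|e^{-\omega^2/2}\le\mathbb E|p(Z)|$ for real $\omega$. Following Mhaskar and Saff (1984), consider

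$$\tilde p(\omega)\Big(\frac a{\omega+\sqrt{\omega^2-a^2}}\Big)^m\exp\Big(\frac\omega2\big(\sqrt{\omega^2-a^2}-\omega\big)\Big),$$

where the square root is asymptotic to $\omega$ at infinity. This function is analytic off $[-a,a]$ and bounded at infinity. Its boundary modulus on $[-a,a]$ is $|\tilde p(\omega)|e^{-\omega^2/2}$. By the maximum principle and $m=a^2/2$, for real $\omega>a$,

$$\big|\mathbb E[p(Z)e^{-i\omega Z}]\big|\le\exp\Big(-\int_a^\omega\sqrt{t^2-a^2}\,dt\Big)\,\mathbb E|p(Z)|.$$

The integral is at least $\frac23\sqrt{2a}\,(\omega-a)^{3/2}$. At $\omega=l\Omega$ with $l\ge1$, this is at least $l\sqrt a/2$. By the Hahn–Banach theorem in $L^1(\gamma)$, there is a function $f_l$ with $|f_l|\le e^{-l\sqrt a/2}$ such that

$$\mathbb E[p(Z)f_l(Z)]=\mathbb E[p(Z)e^{-il\Omega Z}]\quad\text{whenever }\deg p\le m.$$

For $y\in[-\Delta/2,\Delta/2]$, let $\nu_y$ put mass $\Delta\varphi(z)$ on each point $z\in y+\Delta\mathbb Z$. Define

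$$w_y=2\operatorname{Re}\sum_{l\ge1}e^{il\Omega y}f_l,\qquad\epsilon=2\sum_{l\ge1}e^{-l\sqrt a/2}.$$

Then $|w_y|\le\epsilon$. For real $p$ of degree at most $m$, Poisson summation gives $\int p\,d\nu_y=\mathbb Ep(Z)+\mathbb E[p(Z)w_y(Z)]$. Consequently,

$$\frac{\nu_y+(\epsilon-w_y)\gamma}{1+\epsilon}\tag{11}$$

is a probability measure with the first $m$ moments of $\gamma$.

Let $Y$ be uniform on $[-\Delta/2,\Delta/2]$, and let (11) be the law of $Z$ given $Y=y$. The average of $\nu_y$ over $y$ is $\gamma$, and the average of $w_y$ is zero. Thus $Z\sim\gamma$, and the pair is $m$-balanced. Finally, $\epsilon\to0$ as $m\to\infty$, and

$$\mathbb P(Y=Z)=\frac{\gamma([-\Delta/2,\Delta/2])}{1+\epsilon}\sim\frac\Delta{\sqrt{2\pi}}\sim\sqrt{\frac\pi m}.\qquad\square$$

## Appendix B. Proofs for Section 4

**Proof of Lemma 1.** We first show that, for some $\delta$, the hypotheses imply

$$\Big|\frac1n\sum_{i:\,r_i>y}h_j(z_i)\Big|\ge2\delta\quad\text{for some }y\in\mathbb R\text{ and }1\le j\le m.\tag{12}$$

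Otherwise there is a sequence of counterexamples with $\delta\to0$. In each one, regard $(z_i,r_i)$ as a random pair with $i$ uniform. Along a subsequence, these pairs converge in law in $\mathbb R\times[-\infty,\infty]$ to a pair $(Z,Y)$. By (7), $Z\sim\gamma$. The portmanteau theorem gives $\mathbb P(|Y-Z|\le\epsilon)\ge\alpha$ for every $\epsilon>0$, so $\mathbb P(Y=Z)\ge\alpha$.

The variables $h_j(z_i)$ are bounded in $L^2$ by (7), and hence uniformly integrable. The failure of (12) then gives $\mathbb E[h_j(Z)1_{\{Y>y\}}]=0$ for every real $y$ that is not an atom of $Y$. Together with $\mathbb Eh_j(Z)=0$, this yields $\mathbb E[h_j(Z)\mid Y]=0$. Replacing infinite values of $Y$ by zero preserves these identities. We obtain an $m$-balanced pair with $\mathbb P(Y=Z)\ge\alpha>\alpha_m$, a contradiction.

The index set in (12) equals $I_l(r)$ for some $l$. Rounding $l$ down to a multiple of $\lceil n/Q\rceil$ removes at most $n/Q$ terms. By Cauchy–Schwarz, the normalized sum changes by at most $Q^{-1/2}(n^{-1}\sum_ih_j(z_i)^2)^{1/2}$. By (7), this is at most $\delta$ for a large enough constant $Q$. $\square$

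**Proof of Lemma 2.** Since $S=O(s)$, we may assume that $n/(S\log(ed))^m$ exceeds any prescribed constant.

(i) There are at most $d^S$ supports of size $\min(S,d)$. On each, halfspaces have VC dimension at most $S+1$. The VC bound, the bounded differences inequality and a union bound show that the first quantity in (7) is $O(\sqrt{S\log(ed)/n})$ for all $v$, with probability at least $0.999$.

For fixed $v$, the vector $Av$ is standard Gaussian. Its $\ell_{2m}$ norm is a 1-Lipschitz function with mean at most $\sqrt{2m}\,n^{1/(2m)}$. It exceeds this value by $n^{1/(2m)}$ with probability at most $\exp(-n^{1/m}/2)$. Take a $\frac12$-net of the $|\cdot|_\Sigma$-unit sphere on each support, with at most $(5d)^S$ points in total. The supremum of $\|Av\|_{2m}$ is at most twice its maximum on these points. A union bound proves the second inequality in (7) with probability at least $0.999$.

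(ii) An admissible $P$ with $\|P\|\le1$ has $\|P\|_1\le S^{m/2}$. Let $\epsilon_i$ be independent random signs. By (6), symmetrization and contraction,

$$\mathbb E\Big(\sup_P\frac1n\sum_i|\langle P,H_j(A_i;\Sigma)\rangle|-1\Big)_+\le4S^{m/2}\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iH_j(A_i;\Sigma)\Big\|_\infty.$$

Given $A$, the expectation over the signs is at most

$$\sqrt{2\log(2d^j)/n}\;\max_e\Big(\frac1n\sum_iH_j(A_i;\Sigma)_e^2\Big)^{1/2}.$$

We have $H_j(a;\Sigma)_e^2\le C_m(1+\sum_{c\in e}a_c^{2m})$, where $c$ runs over the indices of $e$. Gaussian concentration bounds the expected maximum over the columns of $A$ of $\|\cdot\|_{2m}^m$ by

$$C_m\big(n^{1/(2m)}+\sqrt{\log(ed)}\big)^m=O(\sqrt n).$$

The expectation of the positive part above is therefore $O(\sqrt{S^m\log(ed)/n})$. Markov's inequality and a union bound over $j$ give (ii) with probability at least $0.999$.

(iii) By Bernstein's inequality, $\|\widehat\Sigma-\Sigma\|_\infty=O(\sqrt{\log(ed)/n})\le1$ with probability at least $0.999$. In that case,

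$$|H_j(a;\widehat\Sigma)_e-H_j(a;\Sigma)_e|\le C_m\|\widehat\Sigma-\Sigma\|_\infty\Big(1+\sum_{c\in e}a_c^{2m}\Big).$$

Average over the rows and apply (i) to the coordinate directions. The result is $O(\sqrt{\log(ed)/n})$, which is at most $S^{-m/2}$. $\square$

We record two consequences of (i). For every nonzero $S$-sparse $v$ and every $t\ge0$,

$$\frac{\|Av\|_1}n\le B\|v\|,\qquad\frac{\#\{i:|A_iv|\le t|v|_\Sigma\}}n\le t+2\delta.\tag{13}$$

**Proof of Proposition 1.** Fix $j$ and $l$. Let $G$ be the tensor in Step 1 with $\Sigma$ in place of $\widehat\Sigma$, and let $\widetilde G=\Pi_{S^m}(\widehat G)$. By Lemma 2(ii), any $S^m$ entries of $G$ have Euclidean norm at most $2$. By Lemma 2(iii), $\|\widehat G-G\|_\infty\le S^{-m/2}$. Thus $\|\widetilde G\|\le3$, and every entry removed from $\widehat G$ has magnitude at most $3S^{-m/2}$. In summary,

$$\|\widetilde G\|\le3,\qquad\|\widetilde G-G\|_\infty\le4S^{-m/2}.\tag{14}$$

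At most $9/(16\theta^2)$ singular values of $M$ reach $4\theta$, which proves the bound on the size of $\mathcal N(x,R)$.

Put $w=x^*-x$. If $\|w\|\le R/2$, take $x'=x$. Otherwise set $v=w/|w|_\Sigma$, which is $2s'$-sparse. Since $r=b-Ax^*+Aw$,

$$q_\alpha\big(r/|w|_\Sigma-Av\big)\le\theta R/|w|_\Sigma\le2\theta\sqrt\kappa\le\delta.$$

Lemma 1 and (5) give $j$ and $l$ with $|\langle G,v^{\otimes j}\rangle|\ge\delta$. We have $\|v\|\le\sqrt\kappa$, so $\|v^{\otimes j}\|_1\le(2\kappa s')^{m/2}$. By (14) and the choice of $S$,

$$|\langle\widetilde G,v^{\otimes j}\rangle|\ge\delta-4(2\kappa s'/S)^{m/2}\ge\delta/2.$$

The unit vector $\bar w=w/\|w\|$ therefore satisfies $\|M^\top\bar w\|\ge\delta\kappa^{-m/2}/2=8\theta$.

Singular values below $4\theta$ contribute at most $16\theta^2$ to $\|M^\top\bar w\|^2$. The others contribute at least $48\theta^2$, and their squares sum to at most $9$. Hence some vector $u$ used in Step 3 has $|\langle u,\bar w\rangle|\ge2\theta$. Choose its sign so that $\langle u,w\rangle\ge\theta R$. Then $y=x+\theta Ru$ satisfies

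$$\|y-x^*\|^2\le R^2-2\theta^2R^2+\theta^2R^2\le(1-\theta^2/2)^2R^2.$$

It remains to control the thresholding. Keeping extra coordinates for this purpose follows Jain et al. (2014). There is nothing to prove if $s'\ge d$. Otherwise, let $J$ be the set of retained coordinates and $J^*$ the support of $x^*$. Then

$$\Pi_{s'}(y)-x^*=(y-x^*)_{J\cup J^*}-y_{J^*\setminus J}.$$

The set $J\setminus J^*$ has at least $s'-s$ elements, and $y=y-x^*$ on it. So each entry of $y$ outside $J$ has magnitude at most $\|y-x^*\|/\sqrt{s'-s}$. It follows that

$$\|\Pi_{s'}(y)-x^*\|\le\Big(1+\sqrt{\frac s{s'-s}}\Big)\|y-x^*\|\le\Big(1+\frac{\theta^2}4\Big)\Big(1-\frac{\theta^2}2\Big)R\le\Big(1-\frac{\theta^2}4\Big)R.\qquad\square$$

**Proof of Theorem 2.** Work on the event of Lemma 2. All generated points are $s'$-sparse.

(a) We first bound the lists. Each $x\in\mathcal L_{t+1}$ has a set of at least $\alpha n/2$ indices with $|b_i-A_ix|\le\theta R$. On the intersection of the sets of two distinct points $x,y\in\mathcal L_{t+1}$,

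$$|A_i(x-y)|\le2\theta R\le8\theta\sqrt\kappa\,|x-y|_\Sigma\le\delta|x-y|_\Sigma.$$

By (13), this intersection has at most $3\delta n$ elements. Suppose that the list has $\lceil4/\alpha\rceil$ points, a number that is at most $5/\alpha$. By Bonferroni's inequality, their sets would cover at least $2n-\frac{25}{2\alpha^2}\,3\delta n>n$ indices. Hence $|\mathcal L_{t+1}|<4/\alpha$. By Proposition 1, each round makes $O(1)$ calls.

Now put $\sigma=q_\alpha(b-Ax^*)$ and $R=2^{-t}R_0$. Suppose that $\sigma\le\theta\eta R$ and that $\mathcal L_t$ has a point within $R$ of $x^*$. Applying Proposition 1 $N$ times gives $x'\in\mathcal C$ with $\|x'-x^*\|\le\eta R$. By (3) and (13),

$$q_{\alpha/2}(b-Ax')\le\sigma+\frac{2B}\alpha\eta R\le\frac{3B}\alpha\eta R\le\theta R.$$

So $x'$ passes the VaR test. By maximality, $\mathcal L_{t+1}$ has a point within $R/4+\eta R\le R/2$ of $x^*$. Starting from $\mathcal L_0$, this induction continues until $t=T$ or $2^{-t}R_0<\sigma/(\theta\eta)$. This proves (8).

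(b) Let $x'$ be the point from (a), and let $\hat x$ be a minimizer. By (3) and (13),

$$q_{1/2}(b-A\hat x)\le q_{1/2}(b-Ax')\le\sigma+\frac{B\|x'-x^*\|}{\alpha-1/2}.$$

At least $(\alpha-\frac12)n$ indices satisfy $|A_i(\hat x-x^*)|\le\sigma+q_{1/2}(b-A\hat x)$. The second bound in (13), with $\delta\le(\alpha-\frac12)/4$, gives

$$\|\hat x-x^*\|\le\frac{2\sqrt\kappa}{\alpha-1/2}\big(\sigma+q_{1/2}(b-A\hat x)\big).$$

These two inequalities prove (b). The last one uses only the first condition in (7), for which $n\ge Cs\log(ed)$ suffices. This justifies the remark after the theorem. $\square$

**Proof of Theorem 3.** Write $F=F_{\beta,\alpha}$. If $F(0)=0$, return $0$. Otherwise fix levels $\max(\beta,\alpha_m)<\alpha''<\alpha'<\alpha$. Run Algorithm 2 at level $\alpha''$ with

$$s=\lceil\lambda^{-2}\rceil,\qquad R_0=F(0)/\lambda,\qquad T=\lceil2\log_2(1/\lambda)\rceil,$$

and return a minimizer $\hat x$ of $F$ over $\mathcal L$. The condition on $\lambda$ gives the sample size required by Lemma 2, and it gives $T=O(\log n)$. Work on the event of that lemma. Since $\lambda\sqrt S=O(1)$, (3) and (13) imply

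$$|F(x+w)-F(x)|\le C\|w\|\quad\text{for all }x\text{ and all }S\text{-sparse }w.\tag{15}$$

Let $x^\circ$ minimize $F$, with value $F^\circ$. Split $x^\circ$ into blocks $x^{(1)},x^{(2)},\dots$ of $s$ coordinates each, in order of decreasing magnitude, and put $x^*=x^{(1)}$. Since $\|x^{(i+1)}\|\le\|x^{(i)}\|_1/\sqrt s$,

$$\sum_{i\ge2}\|x^{(i)}\|\le\frac{\|x^\circ\|_1}{\sqrt s}\le\lambda\|x^\circ\|_1\le F^\circ.$$

Therefore $F(x^*)\le CF^\circ$ by (15), and $\|A(x^\circ-x^*)\|_1\le BnF^\circ$ by (13). By (4), $q_{\alpha'}(b-Ax^\circ)\le CF^\circ$. Then (3) gives $q_{\alpha''}(b-Ax^*)\le CF^\circ$.

Next, $\|x^*\|\le F^\circ/\lambda\le R_0$. Also $F(0)\le F(x^*)+C\|x^*\|\le CF^\circ/\lambda$, so $2^{-T}R_0\le\lambda F(0)\le CF^\circ$. Theorem 2(a) now supplies $x\in\mathcal L$ with $\|x-x^*\|\le CF^\circ$. By (15), $F(\hat x)\le F(x)\le CF^\circ$. The VaR statement follows from (4). $\square$

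## Appendix C. Proofs for Section 5

**Choice of the pair.** Start from an $(m-1)$-balanced pair with $\mathbb P(Y=Z)>\alpha$, and let $R\ge1$. Whenever $|Y|>R$ or $Y$ is an atom of its own law, replace $Y$ by an independent uniform variable on $[0,1]$. The new variable is a function of $Y$ and independent randomness, so the pair stays balanced. It is bounded by $R$ and has no atoms. The probability of $\{Y=Z\}$ decreases by at most $\mathbb P(|Z|>R)$, so it still exceeds $\alpha$ for large $R$.

**Two estimates.** Let $g$ be an independent standard Gaussian, and put

$$\zeta_j(y)=\mathbb E[h_j(Z)\mid Y+\sigma g=y],\qquad\omega_j=\mathbb E\,\zeta_j(Y+\sigma g)^2.$$

Balance and Jensen's inequality give

$$\omega_0=1,\qquad\omega_1=\dots=\omega_{m-1}=0,\qquad0\le\omega_j\le1.\tag{16}$$

Let $v,v'$ be independent draws and $\rho=\langle v,v'\rangle$. Then $|\rho|\le W/s$, where $W$ is the size of the intersection of their supports. The $p$th factorial moment of $W$ is at most $(s^2/d)^p\le1$. Hence $\mathbb EW^t$ is at most the number of partitions of a set with $t$ elements, which is at most $t^t$. Thus

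$$\mathbb E|\rho|^t\le(t/s)^t\quad\text{for every integer }t\ge1.\tag{17}$$

If $v$ and $v'$ both lie within $1/2$ of a fixed point, then $\rho\ge1/2$. By (17), this has probability at most $2/s$. This proves the bound $\sqrt{2/s}$ used in Section 5.1.

**Proof of Theorem 4(a).** For a large constant $C$, we have $\mathbb P(Y=Z,\,|g|\le C)>\alpha$. Hoeffding's inequality gives the statement for $P_v$.

Since $Y$ has no atoms, there is $w>0$ such that every interval of length $4w$ contains $Y$ with probability at most $\alpha'/4$. Let $\chi:\mathbb R\to[0,1]$ be $w^{-1}$-Lipschitz, equal to one on $[-w,w]$ and zero outside $[-2w,2w]$. Under $P_0$, independence gives $\mathbb E\chi(b_i-A_ix)\le\alpha'/4$ for every $x$. By symmetrization and contraction,

$$\mathbb E\sup_{\|x\|_1\le\Lambda}\frac1n\sum_i\chi(b_i-A_ix)\le\frac{\alpha'}4+\frac{2\Lambda}w\sqrt{\frac{2\log(2d)}n}.$$

Take $\Lambda=c\sqrt{n/\log(ed)}$, with $c$ so small that the right side is at most $\alpha'/2$. By the bounded differences inequality, the supremum is below $\alpha'$ with probability at least $1-e^{-(\alpha')^2n/2}$. On this event, $q_{\alpha'}(b-Ax)>w$ whenever $\|x\|_1\le\Lambda$. Hence $V_{\alpha'}\ge\min\{w,\lambda\Lambda\}$ everywhere. $\square$

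**Proof of Theorem 4(b).** For a multi-index $\mu\in\mathbb N^d$, put $h_\mu(a)=\prod_ch_{\mu_c}(a_c)$. Expand

$$f=\sum_{\boldsymbol\mu}f_{\boldsymbol\mu}(b)\prod_{i=1}^nh_{\mu_i}(A_i)$$

over tuples $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ of total degree at most $D$. Orthogonality under the null gives $\sum_{\boldsymbol\mu\ne0}\mathbb Ef_{\boldsymbol\mu}(b)^2\le\operatorname{Var}_0f$.

The law of $b$ is the same under $P_0$ and every $P_v$. Under $P_v$, the rows are independent given $b$, and

$$\mathbb E[h_\mu(A_i)\mid b_i]=\sqrt{|\mu|!/\mu!}\;v^\mu\,\zeta_{|\mu|}(b_i).$$

Let $c_{\boldsymbol\mu}(b)$ be the average over $v$ of the product of these conditional expectations. Then $\mathbb E_1f-\mathbb E_0f=\sum_{\boldsymbol\mu\ne0}\mathbb E[f_{\boldsymbol\mu}c_{\boldsymbol\mu}]$. Cauchy–Schwarz and the multinomial theorem give

$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{t=1}^D\mathbb E\rho^t\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^n\omega_{j_i}.$$

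By (16), a nonzero product is at most one and has at most $t/m$ positive indices $j_i$. These indices form one of at most $2^t$ compositions of $t$, and their positions can be chosen in at most $n^{t/m}$ ways. By (17), the double sum is at most

$$\sum_{t\ge1}\Big(\frac{2Dn^{1/m}}s\Big)^t\le\frac{4Dn^{1/m}}s.\qquad\square$$

**Proof of Theorem 4(c).** Let $p(y\mid z)$ be the density of $Y+\sigma g$ given $Z=z$, and let $p(y)$ be its marginal density. The likelihood ratio $L_v=dP_v/dP_0$ equals $p(y\mid\langle a,v\rangle)/p(y)$. Since $|Y|\le R$,

$$\mathbb E_{P_0}L_v^2=\int\frac{\mathbb E\,p(y\mid Z)^2}{p(y)}\,dy\le\int\sup_zp(y\mid z)\,dy\le1+\frac R\sigma.$$

Thus $L_v=\sum_j\zeta_j(y)h_j(\langle a,v\rangle)$ in $L^2(P_0)$, and $\sum_{j\ge1}\omega_j\le R/\sigma$. It follows that

$$\mathbb E_{P_0}[(L_v-1)(L_{v'}-1)]=\sum_{j\ge m}\omega_j\rho^j\le\frac R\sigma|\rho|^m.$$

We may normalize $\psi$ to have mean zero and variance one under $P_0$. Put $\tau^2=(R/\sigma)(e^2t/s)^m$. Suppose that the set $\mathcal V=\{v:\mathbb E_{P_v}\psi>\tau\}$ has probability at least $e^{-t}$. Average $\mathbb E_{P_0}[\psi(L_v-1)]$ over $\mathcal V$. Cauchy–Schwarz, Jensen's inequality and (17) then give

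$$\tau^2<\frac R\sigma\,\mathbb E\big[|\rho|^m\mid v,v'\in\mathcal V\big]\le\frac R\sigma\big(e^{2t}\,\mathbb E|\rho|^t\big)^{m/t}\le\tau^2.$$

This is a contradiction. The same argument applies to $-\psi$. $\square$

**Proof of Corollary 1.** Apply Theorem 4(a) with $\alpha'=(\alpha+\beta)/2$, and use (4). With probability tending to one, the optimal value under $P_0$ is at least a constant $c$ that does not depend on $\sigma$. Under $P_v$, it is at most $C\sigma+\lambda\sqrt s\le C\sigma+2n^{-\varepsilon/2}$. Choose $\sigma$ with $C\sigma\le c/(2\Gamma)$.

The low-degree statement follows from Theorem 4(b), because $s/n^{1/m}\ge n^\varepsilon$. For statistical queries, use Theorem 4(c) with $t=\lfloor c'n^\varepsilon\rfloor$. For a small enough constant $c'$, we have $(C/\sigma)(t/s)^m\le1/n$. $\square$

**Proof of Proposition 2.** Almost surely, the numbers $|b_i|$ are distinct and nonzero. Both convex parts of the loss are then affine in $x$ near the origin. The gradient there of the loss in (2), and also that of its first convex part, has the form $-A^\top w$. In each case $w$ is a function of $b$ with $\|w\|_\infty\le1/((\alpha-\beta)n)$.

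Given $b$, the rows of $A$ are independent. They are also centered, because $\mathbb E[A_i\mid b_i]=\zeta_1(b_i)v=0$. Apply symmetrization and contraction conditionally on $b$, and then average over $b$. This gives

$$\mathbb E\|A^\top w\|_\infty\le\frac2{(\alpha-\beta)n}\,\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|_\infty\le\frac2{\alpha-\beta}\sqrt{\frac{2\log(2d)}n}.$$

By Markov's inequality, both gradients have maximum norm below $\lambda$ with probability at least $0.99$. The origin is then a strict local minimizer of (2) and the unique minimizer of the convex problem. The MM subproblem at the origin is convex and has the same directional derivatives there as (2). Its unique solution is therefore the origin. $\square$
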